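\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,fullpage}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{dfn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Tt}{\widetilde{T}}
\newcommand{\none}{n_{\rm one}}
\newcommand{\nall}{n_{\rm all}}

\begin{document}
\title{\bf Optimal Weights in Non-Convex Compressed Sensing:\\ Sharp Gaussian Thresholds at Sublinear Sparsity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how much prior support information can help weighted $\ell_p$ minimization, and which weights attain the limit. The setting is exact recovery of $k$-sparse vectors in $\R^N$ by the global minimizer, from noiseless Gaussian measurements drawn independently of the support and the weights. We let $k\to\infty$ and $N/k\to\infty$, with $0<p\le\bar p<1$; the exponent may tend to zero. Under a mild regularity condition on the weights, the number of measurements needed is, to first order, the value of an explicit knapsack problem. For a random support with nonpositively correlated inclusions and entropy $H$ of order $k\log(N/k)$, the best weights need $(1+o(1))(k+c_pH)$ measurements, with an explicit constant $c_p$. For a support estimate of size proportional to $k$ that misses a fixed fraction of the support, the weight $\omega=(1+c_p\log(N/k))^{1/2-1/p}$ is optimal for the worst signal fixed in advance, whatever the accuracy of the estimate. When $p\log(N/k)$ has a positive finite limit and the accuracy is strictly between $0$ and $1$, this weight saves a constant fraction of the measurements over both $\omega=0$ and $\omega=1$, the values favoured by the sufficient conditions of Ghadermarzy, Mansour and Y{\i}lmaz.
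\end{abstract}

\section{Introduction}
In compressed sensing one reconstructs a vector $x\in\R^N$ with $k$ nonzero entries from $n\ll N$ measurements $y=Ax$. Often something is known about where these entries lie. In audio and seismic processing, for instance, the previous block or frequency slice suggests an estimate $\Tt$ of the support $T$.

Ghadermarzy, Mansour and Y{\i}lmaz \cite{GMY} proposed to use such information in a non-convex decoder. Without noise, it is
\begin{equation}\label{dec}
\bigtriangleup_{p,w}(A,y):=\underset{z\in\R^N}{\rm argmin}\ \sum_i w_i^p|z_i|^p\quad\text{s.t.}\quad Az=y,
\end{equation}
where $0<p<1$, $w_i=\omega\in[0,1]$ on $\Tt$, and $w_i=1$ elsewhere. Their recovery condition is weakest at $\omega=0$ if more than half of $\Tt$ is correct, and at $\omega=1$ if less than half is. Their experiments, however, often favour intermediate weights. They attribute this to the best $k$-term approximation error in their bound and leave the analysis open \cite[Section 4.2]{GMY}.

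A sufficient condition cannot identify the best weight, since one must also know when recovery fails. In this paper we prove matching recovery and failure results for Gaussian matrices, as $k\to\infty$ and $N/k\to\infty$ with $p$ bounded away from $1$. Suppose that $\Tt$ has size proportional to $k$ and misses a fixed fraction $m>0$ of the support. We show that, for the worst signal fixed before the matrix is drawn, no choice of $\omega$ brings the number of measurements below
\[
(1-o(1))\bigl(k+c_p\,mk\log(N/k)\bigr),
\quad\text{and that}\quad
\omega_*=\bigl(1+c_p\log(N/k)\bigr)^{\frac12-\frac1p}
\]
attains this value. The constant $c_p$ is given in \eqref{cp}. The weight $\omega_*$ does not depend on the accuracy of $\Tt$. When $p\log(N/k)$ has a positive finite limit, it is strictly better than both $0$ and $1$ for every accuracy in $(0,1)$. Thus intermediate weights can be best even with no noise and no approximation error. These statements follow from a threshold formula for general weight vectors, which also gives the optimal weights for general priors.

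Section 2 reviews earlier results. Section 3 states the thresholds and compares them with the conditions of \cite{GMY}, and Section 4 evaluates them in an example. Sections 5 and 6 contain the proofs.

\section{Previous Work}
We say that $x$ is \emph{recovered} if it is the unique minimizer in \eqref{dec} for $y=Ax$. As in \cite{GMY}, the relative size $\rho$ and the accuracy $\alpha$ of the estimate are defined by $|\Tt|=\rho k$ and $|T\cap\Tt|=\alpha\rho k$.

\subsection*{Recovery under Restricted Isometry Conditions}
Let $\delta_s$ denote the restricted isometry constant of $A$ of order $s$. For sparse signals without noise, the main theorem of \cite{GMY} gives the following.

\begin{thm}[\cite{GMY}]\label{old}
Let $a\in\frac1k\mathbb Z$ with $a>1$ and $a\ge(1-\alpha)\rho$. Every $x$ supported on $T$ is recovered if
\[
\delta_{(a+1)k}<\frac{a^{2/p-1}-g_\omega}{a^{2/p-1}+g_\omega},\qquad
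g_\omega=\Bigl(\omega^p+(1-\omega^p)(1+\rho-2\alpha\rho)^{1-p/2}\Bigr)^{2/p}.
\]
\end{thm}

\begin{rem}
The quantity $g_\omega$ increases with $\omega$ if $\alpha>1/2$ and decreases if $\alpha<1/2$. This $50\%$ rule goes back to Friedlander, Mansour, Saab and Y{\i}lmaz \cite{FMSY} for $p=1$. The isometry conditions were later weakened by Chen and Li \cite{CL} for $p=1$, and by Ge, Chen and Ng \cite{GCN1,GCN2} for $p\le1$. None of these conditions says when a Gaussian matrix fails.
\end{rem}

\subsection*{Recovery from Gaussian Measurements}
The closest results concern $p=1$, where convex geometry gives thresholds and optimal weights \cite{KXAH,OKH,Flinth,DJRV}; see also \cite{MS,BW}. These methods rely on convexity.

For unweighted $\ell_p$ minimization, Chartrand and Staneva \cite{CS} showed that $n\ge C_1(p)k+pC_2(p)k\log(N/k)$ suffices, and a lower bound of order $pk\log(N/k)$ for uniform recovery is in \cite{FPRU}. Threshold bounds for proportional dimensions appear in \cite{WXT}. The study of global minimizers in \cite{ZMW} uses the non-rigorous replica method. We know of no published sharp threshold or optimal weight for the weighted decoder with $p<1$ and Gaussian measurements.

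\section{Main Results}
Throughout, $A$ is an $n\times N$ matrix with independent $N(0,1)$ entries, $|T|=k$, and
\[
k\to\infty,\qquad L:=\log(N/k)\to\infty,\qquad 0<p\le\bar p<1 .
\]
Here $\bar p$ is fixed, while $p$ may depend on $k$. The support and the weights do not depend on $A$. We write ``w.h.p.'' for ``with probability tending to one''. Put
\begin{equation}\label{cp}
\kappa_p=\frac{2-p}{p}\Bigl(\frac{2-p}{2-2p}\Bigr)^{1-p},\qquad c_p=2\kappa_p^{-2/(2-p)} .
\end{equation}
Then $c_p\asymp p$, and $c_p/p\to1$ as $p\to0$.

\subsection{Weighted $\ell_p$ Minimization with General Weights}
Number the coordinates so that $0\le w_1\le\dots\le w_N$, and set
\[
\theta_i=w_i^{2p/(2-p)},\qquad \Theta=\sum_{i\in T}\theta_i,\qquad
L_i=\max\{0,\log(i/k)\},\qquad \lambda_i=1+c_pL_i,\qquad \lambda=1+c_pL .
\]
The number $\Theta$ is the weighted cardinality of $T$ in the sense of Rauhut and Ward \cite{RW}. For $t\in[0,1]^N$, call $\sum\theta_it_i$ the \emph{cost} of $t$ and $\sum\lambda_it_i$ its \emph{value}. Define
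\begin{align*}
\none&=\max\Bigl\{\sum\lambda_it_i:\ t\in[0,1]^N,\ \sum\theta_it_i\le\Theta\Bigr\},\\
\nall&=k+\max\Bigl\{\sum\lambda_it_i:\ t\in[0,1]^N,\ t_T=0,\ \sum\theta_it_i\le\Theta\Bigr\}.
\end{align*}

\begin{dfn}
The weights are \emph{regular} if $w\in[0,1]^N$ and, for a constant $c>0$, we have $\Theta\ge ck$ and $\theta_i\ge c$ for all $i>k/c$. A signal $x$ supported on $T$ is \emph{balanced} if $\|x\|_2^2=O(k)$ and $|x_i|\ge p$ for all but $o(k)$ indices $i\in T$. We write $x^w$ for the signal with entries $\sqrt{\theta_i}$ on $T$ and zero elsewhere.
\end{dfn}

\begin{thm}\label{main}
Let the weights be regular and fix $\xi\in(0,1)$.
\begin{enumerate}
\item[(i)] If $n\ge(1+\xi)\none$, each deterministic $x$ supported on $T$ is recovered w.h.p. If $n\le(1-\xi)\none$, then w.h.p.\ $x^w$ is not recovered; when $p\to0$, the same is true of each deterministic balanced signal.
\item[(ii)] If $n\ge(1+\xi)\nall$, then w.h.p.\ all signals supported on $T$ are recovered simultaneously. If $n\le(1-\xi)\nall$, then w.h.p.\ some such signal is not recovered.
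\end{enumerate}
\end{thm}

\begin{rem}
Informally, $t$ records which columns a competing solution uses, within the budget set by the true signal. Column $i$ accounts for one equation. The freedom to choose it among $i$ columns that are no more expensive accounts for $c_pL_i$ further equations.

Sign vectors are balanced. When $p\to0$, so are, w.h.p., vectors with independent entries from a fixed law with finite variance and no atom at zero. Entries of $x^w$ that have weight zero can be changed arbitrarily without affecting recovery.
\end{rem}

The next theorem optimizes over all weight vectors, regular or not.

\begin{thm}\label{entropy}
Let $T$ be a random $k$-set, independent of $A$, with $\mathbb P(i\in T)=q_i$ and $\mathbb P(i,j\in T)\le q_iq_j$ for $i\ne j$. Suppose that $H:=\sum q_i\log(1/q_i)\asymp kL$, and fix $\xi\in(0,1)$.
\begin{enumerate}
\item[(i)] If $n\le(1-\xi)(k+c_pH)$, then for every deterministic $w\in[0,\infty)^N$, w.h.p.\ $x^w$ is not recovered.
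\item[(ii)] Let $\varepsilon>0$ be a sufficiently small constant, let $\Lambda_i$ be the point of $[\varepsilon L,L]$ nearest to $\log(1/q_i)$, and take
\[
w_i\ \propto\ (1+c_p\Lambda_i)^{\frac1p-\frac12}.
\]
If $n\ge(1+\xi)(k+c_pH)$, each signal supported on $T$ and chosen independently of $A$ is recovered w.h.p.
\end{enumerate}
\end{thm}

\subsection{The Optimal Weight for an Estimated Support}
Now take the weights of \cite{GMY}. Write $\theta=\omega^{2p/(2-p)}$, and let $m=|T\setminus\Tt|/k=1-\alpha\rho$ be the missed fraction of the support. We read $m/0$ as $\infty$.

\begin{prop}\label{small}
Fix $\rho>0$ and $\alpha\in[0,1]$ with $m>0$. For every choice of $\omega\in[0,1]$ the weights are regular, and up to errors $o(\lambda)$,
\begin{align}
\none/k&=1+mc_pL+\alpha\rho\,(\lambda\theta-1)_++\min\{(1-\alpha)\rho,\ m/\theta\}\,(1-\lambda\theta)_+,\label{f1}\\
\nall/k&=2+mc_pL+\alpha\rho\,(\lambda\theta-1)_++\min\{(1-2\alpha)\rho,\ m/\theta\}\,(1-\lambda\theta)_+.\label{f2}
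\end{align}
\end{prop}

The last two terms of \eqref{f1} are nonnegative and vanish at $\theta=1/\lambda$, that is, at $\omega=\omega_*$. At this weight the wrong elements of $\Tt$ cost nothing to first order. If $T$ is uniform among the sets with the given overlap with $\Tt$, then $H=mkL+O(k)$. So Theorem \ref{entropy} shows that more elaborate weight vectors do no better.

\begin{prop}\label{large}
Suppose that $\log(|\Tt|/k)/L\to\gamma\in(0,1)$, that $m\in(0,1)$ is fixed, and that $\theta$ is bounded away from zero. With $\widetilde\lambda=1+c_p\log(|\Tt|/k)$,
\[
\none=(1+o(1))\,k\,\bigl(m+(1-m)\theta\bigr)\max\{\lambda,\ \widetilde\lambda/\theta\}.
\]
The main term has the unique minimizer $\theta=\widetilde\lambda/\lambda$. For fixed $p$, the corresponding weight tends to $\gamma^{1/p-1/2}$.
\end{prop}

\subsection{Comparison with the $50\%$ Rule}
In Proposition \ref{small}, suppose that $0<\alpha<1$ and that $pL$ has a positive finite limit. Then $O(k)$ measurements suffice, $\lambda=1+pL+o(1)$, and $\theta=\omega^p+o(1)$. By \eqref{f1}, the choice $\omega=0$ needs $(1-\alpha)\rho k$ more measurements than $\omega_*$, and $\omega=1$ needs $\alpha\rho kpL$ more, up to $o(k)$. Hence there is a range of $n$, of length proportional to $k$, in which $\omega_*$ recovers a balanced signal and both extreme weights fail. The weight is intermediate on the scale of $\omega^p$, which is how it enters the objective; $\omega_*$ itself tends to zero.

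Half of the $50\%$ rule survives if all signals on $T$ must be recovered at once. The right side of \eqref{f2} has the unique minimizer $\theta=0$ when $\alpha>1/2$. When $\alpha<1/2$, however, its unique minimizer is $1/\lambda$ and not $1$. Formula \eqref{f2} also limits every improvement of Theorem \ref{old}: a Gaussian matrix with at most $(1-\xi)\nall$ rows w.h.p.\ violates any condition that implies the conclusion of that theorem.

If $pL\to\infty$, for example if $p$ is fixed, both thresholds equal $(1+o(1))c_pkL(m+\alpha\rho\theta)$. Every $\theta=o(1)$ is then optimal to first order, at any accuracy, and our results do not separate $\omega_*$ from $0$. For fixed $p$, a strictly interior optimum appears with the larger estimates of Proposition \ref{large}.

\section{Numerical Illustration}
The table evaluates \eqref{f1} and \eqref{f2} for $\rho=1$ and $pL\to1$. The entries are limits, not simulations.
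\begin{center}
\begin{tabular}{c|ccc|ccc}
&\multicolumn{3}{c|}{$\none/k$}&\multicolumn{3}{c}{$\nall/k$}\\
$\omega^p$&$0$&$1/2$&$1$&$0$&$1/2$&$1$\\\hline
$\alpha=0.3$&2.4&\bf1.7&2&3.1&\bf2.7&3\\
$\alpha=0.5$&2.0&\bf1.5&2&\bf2.5&\bf2.5&3\\
$\alpha=0.7$&1.6&\bf1.3&2&\bf1.9&2.3&3
\end{tabular}
\end{center}
For the parameters $N=500$, $k=40$, $p=1/2$ of \cite{GMY}, one finds $c_p\approx0.35$ and $\omega_*\approx0.38$. Our theorems make no claim at that size, nor about the output of local solvers.

\section{Proof of Theorem \ref{main}}
For recovery, we show that every competitor of $x$ is expensive. We use a union bound over each initial segment of its sorted entries, as in the analysis of the generalized random energy model \cite{Der}. For failure, we build a cheap competitor greedily, taking each column from a fresh group as in the encoder of \cite{VST}. This is a version, with a sharp constant and for a single right-hand side, of the $\ell_p$ quotient property in \cite{SY}.

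Write $f(v)=\sum\theta_i^{1-p/2}|v_i|^p$ for the objective and $\theta(S)=\sum_{i\in S}\theta_i$. H\"older's and Young's inequalities give
\begin{equation}\label{holder}
f(v_S)\le\theta(S)^{1-p/2}\|v_S\|_2^p\le(\theta(S)+pk)\bigl(\|v_S\|_2^2/k\bigr)^{p/2}.
\end{equation}
Summing the harmonic series gives
\begin{equation}\label{kraft}
\sum_ie^{-L_i}\le k(1+L).
\end{equation}
We use two standard facts \cite{DS}. A $1$-Lipschitz function of a standard Gaussian vector exceeds its mean by $s$ with probability at most $e^{-s^2/2}$. The singular values of an $a\times b$ standard Gaussian matrix, $a\ge b$, lie within $\sqrt b+s$ of $\sqrt a$ with probability at least $1-2e^{-s^2/2}$.

For regular weights, any $t$ of cost $O(k)$ has $\sum t_i=O(k)$. Also, any $\lfloor ck\rfloor$ indices in $(N/2,N]\setminus T$ cost at most $\Theta$. Hence $\none\asymp\nall-k\asymp k\lambda$. Adding rows to $A$ preserves recovery, so we may always assume that
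\begin{equation}\label{size}
n\asymp k\lambda,\qquad\text{whence}\qquad k=O(n),\quad kL=O(n/p),\quad |\log(n/k)|=O(\log L).
\end{equation}
All lemmas below assume \eqref{size}. By passing to subsequences, we may assume that $p$ converges and that $\lambda$ is bounded or tends to infinity.

The number of zero weights is at most $\min\{\none,\nall\}$. In the recovery statements the corresponding columns are therefore almost surely independent, so $f(h)>0$ for all nonzero $h\in\ker A$. For $x$ supported on $T$ we have $f(x+h)\ge f(x)-f(h_T)+f(h_{T^c})$. Thus all such $x$ are recovered if
\begin{equation}\label{nsp}
f(h_T)<f(h_{T^c})\quad\text{for all }h\in\ker A\text{ with }h_T\neq0 .
\end{equation}

\subsection{Recovery when $p\to0$}
\begin{lem}\label{vol}
Let $p\to0$. Fix $\delta\in(0,1)$ and $C_0\ge1$, and then a sufficiently small $\eta>0$. Let $x$ be deterministic and supported on $T$, with $\|x\|_2\le\sqrt k$. For large $k$, uniformly in $x$, the following holds with probability at least $1-2e^{-k}$. Suppose that $Az=Ax$, that the numbers $t_i=\min\{|z_i|^p,1\}$ have sum at most $C_0k$, and that some $Q\subseteq T$ of size $\lceil\eta k\rceil$ satisfies
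\begin{equation}\label{shell}
\tfrac12\sqrt{\eta k}\le\|(x-z)_Q\|_2\le C_0^{1/p}\sqrt k .
\end{equation}
Then $\sum_{i\in T}t_i+\sum_{i\notin T}\lambda_it_i\ge(1-\delta)n$.
\end{lem}

\begin{proof}
Put $s=1-\delta/4$ and $\epsilon=\log(1/s)$. Choose $M$ with $(1-s)^2\sum_{j=1}^Mjs^j\ge1-\delta/2$. Constants $C$ may depend on all fixed parameters.

By a union bound and \eqref{size}, with probability at least $1-e^{-k}$ every $k$-column submatrix of $A$ has norm at most $B=C\sqrt{n/p}$. Sorting a vector $v$ and cutting it into blocks of length $k$ then gives
\begin{equation}\label{blocks}
\|Av\|_2\le B\bigl(\sqrt k\|v\|_\infty+\|v\|_1/\sqrt k\bigr).
\end{equation}

For each $Q$, fix an $s^{M/p}\sqrt k$-net inside the shell of $\R^Q$ described by \eqref{shell}. It needs at most $(3C_0s^{-M})^{|Q|/p}$ points, which is at most $e^{\delta n/(8p)}$ if $\eta$ is small. Given $z$, let $u$ be a net point closest to $(x-z)_Q$, and define
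\[
y'=A_Qu+Ax_{Q^c},\qquad S_j=\{i\notin Q:|z_i|^p>s^j\}\quad(1\le j\le M).
\]
Let $V_j$ be the span of the columns in $S_j$. The restriction $v$ of $z$ to $(Q\cup S_j)^c$ satisfies $\|v\|_\infty\le s^{j/p}$ and $\|v\|_1\le C_0ks^{j/p-M}$. Since $A(x-z)_Q+Ax_{Q^c}=Az_{Q^c}$, inequality \eqref{blocks} gives, with $R=C\sqrt{n/p}\,\|u\|_2$,
\begin{equation}\label{flag}
\|y'\|_2\le R,\qquad {\rm dist}(y',V_l)\le Rs^{l/p}\quad(1\le l\le j)
\end{equation}
for each $j\le M$.

We bound the probability of \eqref{flag} for fixed $Q$, $u$, $j$ and a fixed chain $S_1\subseteq\dots\subseteq S_j\subseteq Q^c$. Condition on the columns outside $Q$. The spaces $V_l$ are then fixed, and $y'$ has density at most $(2\pi\|u\|_2^2)^{-n/2}$. Take an orthonormal basis adapted to these nested spaces. Let $D$ be the diagonal map that multiplies a basis vector by $s^{-l/p}$ if it is orthogonal to exactly $l$ of them. Then \eqref{flag} implies $\|Dy'\|_2^2\le(M+1)R^2$, and $\log\det D=(\epsilon/p)\sum_{l\le j}(n-\dim V_l)$. A ball of radius $r$ in $\R^n$ has volume at most $(2\pi er^2/n)^{n/2}$. So \eqref{flag} has probability at most
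\[
(C/p)^{n/2}\exp\Bigl(-\frac\epsilon p\sum_{l\le j}(n-|S_l|)\Bigr).
\]

Put $L_i'=\log(M(2+L))+L_i1_{i\notin T}$. By \eqref{kraft}, the sum of $\exp(-\sum_{i\in S_j}L_i')$ over all chains of length $j$ is at most $\prod_i(1+Me^{-L_i'})\le e^k$. Hence the probability that \eqref{flag} holds for some $Q$, $u$, $j$ and some chain violating
\begin{equation}\label{chain}
\epsilon jn\le\epsilon\sum_{l\le j}|S_l|+p\sum_{i\in S_j}L_i'+\frac{\delta n}4
\end{equation}
is at most $M2^ke^k(C/p)^{n/2}e^{-\delta n/(8p)}\le e^{-k}$. We may therefore assume \eqref{chain} for the chain of $z$ and all $j\le M$.

Multiply \eqref{chain} by $(1-s)s^j$ and sum over $j$. For each $i$,
\[
\sum_j(1-s)s^j1_{i\in S_j}\le t_i,\qquad
\sum_j(1-s)s^j\sum_{l\le j}1_{i\in S_l}\le\frac{t_i}{1-s}.
\]
Dividing by $\epsilon/(1-s)\ge1$ yields $(1-\delta/2)n\le\sum(1+pL_i')t_i+\delta n/4$. Finally, $p\log(M(2+L))$ and $|p-c_p|L$ are $o(\lambda)$, and $\sum t_i\le C_0k$. This proves the lemma.
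\end{proof}

Choose $\delta\in(0,1)$ with $(1-\delta)(1+\xi)>1+\delta$. Choose $C_0\ge2/\delta$ so that every $t$ of cost at most $3\Theta$ has sum at most $C_0k$. Take $\eta$ as in the lemma, with $8\sqrt\eta\,k\le\delta^2\Theta$. Note that $\theta_i\le w_i^p$, since $w_i\le1$.

Apply the lemma with $x=0$, taking for $Q$ the largest entries of $h_T$. W.h.p., every $h\in\ker A$ with $\|h_T\|_2=\sqrt k$ and $f(h_{T^c})\le2\Theta$ satisfies
\begin{equation}\label{ker}
k+\sum_{i\notin T}\lambda_it_i\ge(1-\delta)n,\qquad t_i=\min\{|h_i|^p,1\}.
\end{equation}

\paragraph{All signals.}
Let $n\ge(1+\xi)\nall$. If \eqref{nsp} fails for $h$, normalize so that $\|h_T\|_2=\sqrt k$. By \eqref{holder}, $f(h_{T^c})\le\Theta+pk$, so $t_{T^c}$ has cost at most $(1+\delta)\Theta$. Dividing $t_{T^c}$ by $1+\delta$, we see from \eqref{ker} that $(1-\delta)n\le(1+\delta)\nall$, a contradiction.

\paragraph{One signal.}
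Let $n\ge(1+\xi)\none$. By the same scaling,
\begin{equation}\label{not}
\text{no }t\in[0,1]^N\text{ has cost at most }(1+\delta)\Theta\text{ and value at least }(1-\delta)n .
\end{equation}
Extend $t_{T^c}$ in \eqref{ker} by ones on $T$. Then \eqref{not} and homogeneity give
\begin{equation}\label{local}
f(h_{T^c})\ge\delta\Theta\bigl(\|h_T\|_2^2/k\bigr)^{p/2}\qquad(h\in\ker A).
\end{equation}

Fix $x$ supported on $T$. W.h.p.\ Lemma \ref{vol} also holds for the at most $k$ vectors $\tau^{-1}x_{\{i:|x_i|\le\tau\}}$, where $\tau$ is the magnitude of a nonzero entry of $x$. Suppose that $z=x+h$, with $0\neq h\in\ker A$, has $f(z)\le f(x)$. Then $h_T\ne0$, so $F:=f(h_{T^c})>0$.

Let $Z=\{i\in T:|z_i|<|x_i|/2\}$. For all $i$ we have $|x_i|^p-|z_i|^p\le|h_i|^p$. For $i\in T\setminus Z$ this improves to $p|h_i|^p$. Indeed, if $d=|x_i|-|z_i|>0$, then $d\le\min\{|z_i|,|h_i|\}$, and the difference is at most $p|z_i|^{p-1}d\le pd^p$. By H\"older's inequality and \eqref{local}, every $I\subseteq T$ with $|I\cap Z|\le\eta k$ therefore satisfies
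\begin{equation}\label{loss}
f(x_I)-f(z_I)\le(\sqrt\eta+p)\,k\bigl(\|h_T\|_2^2/k\bigr)^{p/2}\le\delta F/4 .
\end{equation}
Since $f(x_T)-f(z_T)\ge F$, we must have $|Z|>\eta k$.

Let $Q$ consist of $\lceil\eta k\rceil$ elements of $Z$ with the largest $|x_i|$. Rescale $x$ and $z$ so that $\min_Q|x_i|=1$, and let $I=\{i:|x_i|>1\}$. Then $|I\cap Z|\le\eta k$, so \eqref{loss} and \eqref{holder} give
\[
F\le f(z_{I^c})\le\theta(T\setminus I)+pk+\delta F/4 .
\]
Hence $F\le2\Theta$. Moreover, the vector $t$ equal to $1$ on $I$ and to $\min\{|z_i|^p,1\}$ elsewhere has cost at most $(1+\delta)\Theta$. We have $|h_i|\ge1/2$ on $Q$, and $\|h_T\|_2\le(2/\delta)^{1/p}\sqrt k$ by \eqref{local}. So Lemma \ref{vol} applies to the pair $x-x_I$, $z-x_I$, and shows that $t$ has value at least $(1-\delta)n$. This contradicts \eqref{not}.

\subsection{Recovery when $p$ Has a Positive Limit}
Here $n\asymp kL$. Put $\bar A=A/\sqrt n$ and $\beta=(2-2p)/(2-p)$. The function $u^{1-p}(2-u)$ is maximal at $u=\beta$, where it equals $2/(p\kappa_p)$. Thus
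\begin{equation}\label{scalar}
2ab-b^2\le\frac2{p\kappa_p}\,a^{2-p}b^p\qquad(a,b\ge0).
\end{equation}

\begin{lem}\label{fixedlow}
Let $p$ have a positive limit. Let $U$ be a deterministic set of size $O(k)$, and let $\mu_i\ge2L_i/n$, $i\notin U$, be deterministic numbers with $\mu_i\asymp1/k$ uniformly. Then w.h.p.
\[
\sum_{i\notin U}\mu_i^{1-p/2}|h_i|^p\ge(\kappa_p-o(1))\|h_U\|_2^p\qquad\text{for all }h\in\ker A .
\]
\end{lem}

\begin{proof}
Fix $\delta\in(0,1/4)$, then a sufficiently small $\eta>0$, and then a sufficiently large integer $M$. Call $\mu(S)=\sum_{i\in S}\mu_i$ the mass of $S$. Consider disjoint sets $B_0,\dots,B_j\subseteq U^c$, $j\le M$, of total mass at most $M+1$. Let $\gamma_l$ be the operator norm of $\bar A_{B_l}$ followed by the projection onto the span of the columns in $U\cup B_0\cup\dots\cup B_{l-1}$. We claim that w.h.p., for all such choices,
\begin{enumerate}
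\item[(a)] the singular values of $\bar A_{U\cup B_0}$ are within $\sqrt{\mu(B_0)}+o(1)$ of $1$;
\item[(b)] $\sum_{l=1}^j\gamma_l^2\le\mu(B_0\cup\dots\cup B_j)+o(1)$.
\end{enumerate}
Fix the sets and expose their columns in order. In orthonormal bases of the spans, the projected blocks of $A$ are independent standard Gaussian matrices with $O(k)=o(n)$ rows and columns. So $(\sum\gamma_l^2)^{1/2}$ exceeds $o(1)+s$ with probability at most $e^{-ns^2/2}$. The deviation in (a) obeys the same bound up to a factor $2$. The sets have total size at most $Ck$, so \eqref{kraft} gives
\[
\sum_{B_0,\dots,B_j}e^{-n\mu(B_0\cup\dots\cup B_j)/2}\le\bigl((M+1)(1+L)\bigr)^{Ck}\prod_i\Bigl(1+\frac{e^{-L_i}}{1+L}\Bigr)=e^{o(n)} .
\]
A union bound, with $s^2$ equal to the relevant mass plus a suitable $o(1)$, proves the claim.

Now let $h\in\ker A$ with $\|h_U\|_2=1$. Put $b_i=|h_i|/\sqrt{\mu_i}$ and $F=\sum_{i\notin U}\mu_ib_i^p$. We may assume that $F\le\kappa_p$. Sort $U^c$ by decreasing $b_i$. Cut it into a block $B_0$ of mass $\delta^2+o(1)$ and blocks $B_1,B_2,\dots$ of mass $\eta+o(1)$, the last one possibly lighter. For $l\ge1$ let $\bar b_l=\max_{B_l}b_i$ and $\sigma_l=\|h_{B_l}\|_2$. Then
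\begin{equation}\label{profile}
\sum_{l\ge1}\bar b_l^{\,p}\mu(B_{l-1})\le F,\qquad
\bar b_l\le C\bigl(\delta^2+(l-1)\eta\bigr)^{-1/p},\qquad
\sigma_l\le(1+o(1))\sqrt\eta\,\bar b_l .
\end{equation}
Applying (a) to each block gives $(1-\delta)\sigma_l^2\le\|\bar Ah_{B_l}\|_2^2\le4\sigma_l^2$.

Let $\tau_l=\|\bar Ah_{U\cup B_0\cup\dots\cup B_l}\|_2$. By (a), $\tau_0\ge1-2\delta$. Since $Ah=0$ and $p\le\bar p<1$, \eqref{profile} gives $\tau_M\le2\sum_{l>M}\sigma_l\le\delta$ for large $M$. Let $j\le M$ be the first index with $\tau_j\le\delta$. For $1\le l\le j$ and small $\eta$ we have $|\tau_l-\tau_{l-1}|\le2\sigma_l\le\delta^2\le\delta\tau_{l-1}$. Expanding the square and using concavity,
\[
\tau_{l-1}^2-\tau_l^2\le2\tau_{l-1}\gamma_l\sigma_l-(1-\delta)\sigma_l^2,\qquad
\tau_{l-1}^p-\tau_l^p\le\tfrac p2\tau_l^{p-2}(\tau_{l-1}^2-\tau_l^2).
\]
By \eqref{scalar}, \eqref{profile} and Young's inequality,
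\[
\kappa_p(\tau_{l-1}^p-\tau_l^p)\le(1+O(\delta))\,\gamma_l^{2-p}\sigma_l^p\le(1+O(\delta))\,\bar b_l^{\,p}e_l,\qquad e_l=(1-\tfrac p2)\gamma_l^2+\tfrac p2\eta .
\]
If $\eta<\delta^3/2$, then (b) gives, for every $1\le i\le j$,
\[
\sum_{l=1}^ie_l\le\delta^2+i\eta+o(1)\le(1+\delta)\sum_{l=1}^i\mu(B_{l-1}).
\]
The $\bar b_l$ are nonincreasing, so summation by parts yields $\sum_{l\le j}\bar b_l^{\,p}e_l\le(1+\delta)F$. Hence $\kappa_p((1-2\delta)^p-\delta^p)\le(1+O(\delta))F$. Since $\delta$ is arbitrary, the lemma follows.
\end{proof}

Let $\Gamma=\max_{i>k/c}L_i/\theta_i$, attained at $i=r$. Then $L\le\Gamma\le L/c$ and $L_r\ge cL$. Taking $\lfloor\Theta/\theta_r\rfloor$ indices from $(r/2,r]\setminus T$ shows that both $\none$ and $\nall$ are at least $(1-o(1))c_p\Gamma\Theta$. Apply the lemma with $U=T\cup\{i\le k/c\}$ and $\mu_i=2\Gamma\theta_i/n$. By \eqref{cp},
\[
f(h_{T^c})\ge(1-o(1))\Bigl(\frac n{c_p\Gamma}\Bigr)^{1-p/2}\|h_T\|_2^p\qquad(h\in\ker A).
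\]
Since $f(h_T)\le\Theta^{1-p/2}\|h_T\|_2^p$, this proves \eqref{nsp} under either recovery hypothesis.

\subsection{Cheap Representations}
In the next two lemmas, $P$ is a deterministic set of columns with $\Lambda:=\log(|P|/k)\asymp L$, and $y\neq0$ is deterministic. By conditioning, they also apply when $y$ is independent of the columns used.

\begin{lem}\label{greedy0}
Let $p\to0$. Let $J$ be a deterministic set disjoint from $P$, with $|J|=O(k)$ and $\nu:=n-|J|\asymp n$. If $\|y\|_2^2=O(nk)$, then w.h.p.\ $Av=y$ for some $v$ supported on $J\cup P$ with
\[
\|v_J\|_2^2\le p^{-8}k,\qquad\|v_P\|_p^p\le(1+o(1))\frac\nu{1+p\Lambda}.
\]
\end{lem}

\begin{proof}
Form $n$ disjoint groups of columns: first the singletons of $J$, then $\nu$ subsets of $P$ of size $N'=\lfloor|P|/n\rfloor$. By \eqref{size}, $\log N'=(1+o(1))\Lambda$. At step $j$, project onto the orthogonal complement of the columns already chosen, which has dimension $D_j=n-j+1$. Let $r_j$ be the projection of $y$. From group $j$, choose the column whose projection makes the smallest angle with the line through $r_j$, breaking ties by index.

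Write the matrix of chosen columns as $OR$ by Gram--Schmidt. Given the past, a fresh column splits into three independent parts: its coordinates along the earlier columns of $O$, the length of its projection, and the direction of its projection. The choice uses only the directions and the earlier columns of $O$. Hence $R$ is independent of $O$ and has independent entries, with $R_{jj}\sim\chi_{D_j}$ and $R_{ij}\sim N(0,1)$ for $i<j$. The coefficients of $y$ in the chosen columns are $\zeta=R^{-1}u$, where $u=O^{\top}y$.

Let $X_j=\|r_{j+1}\|_2^2/\|r_j\|_2^2$, so that $u_j^2=(1-X_j)\|r_j\|_2^2$. The variable $X_j$ is independent of the past. The cosine between a fixed line and a uniform direction in $\R^D$ exceeds $s$ in modulus with probability at most $2e^{-Ds^2/2}$. Therefore $\E(1-X_j)\le CL/D_j$.

For one column and $D\ge2$, the squared sine $X$ has the law ${\rm Beta}(\frac{D-1}2,\frac12)$. So $\psi=-\frac D2\log X$ has density
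\[
\frac{2\,e^{-\psi(D-1)/D}}{D\,{\rm B}(\frac{D-1}2,\frac12)\sqrt{1-e^{-2\psi/D}}}\ \ge\ c'e^{-\psi}\psi^{-1/2},
\]
with $c'>0$ absolute. Put $a=\log N'-2\log\log N'$. The largest of $N'$ copies of $\psi$ is below $a$ with probability at most $\exp(-c''(\log N')^{3/2})\le e^{-2a}$. For $j>|J|$, convexity of the exponential then gives
\[
\E X_j\le e^{-2a/D_j}\bigl(1+e^{-2a}(e^{2a/D_j}-1)\bigr)\le e^{-(2a-1)/D_j}.
\]
This also holds for $D_j=1$, where $X_j=0$. With $\phi_j=\min\{1,(D_j+1)/(\nu+1)\}$, we conclude that
\[
\E\|r_j\|_2^2\le\|y\|_2^2\,\phi_j^{2a-1},\qquad \E u_j^2\le CLnk\,\phi_j^{2a-1}/D_j,\qquad D_j\ge n\phi_j/C .
\]

Condition on the event that the last two diagonal entries of $R$ are at least $p$. It has probability $1-O(p)$ and preserves the independence above. Then $b_j:=\E R_{jj}^{-2}$ equals $1/(D_j-2)$ for $D_j\ge3$ and is at most $p^{-2}$ otherwise. Row $j$ of $R$ is independent of $u$ and of $\zeta_{j+1},\dots,\zeta_n$, so back substitution gives
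\[
\E\zeta_j^2=b_j\Bigl(\E u_j^2+\sum_{i>j}\E\zeta_i^2\Bigr)
=b_j\Bigl(\E u_j^2+\sum_{i>j}b_i\,\E u_i^2\prod_{j<l<i}(1+b_l)\Bigr).
\]
The product telescopes and is at most $2p^{-2}D_j/D_i$, and $b_j\le3p^{-2}/D_j$. Using $kL=O(n/p)$,
\[
\E\zeta_j^2\le Cp^{-6}\Bigl(\frac{\E u_j^2}{D_j}+\sum_{i>j}\frac{\E u_i^2}{D_i^2}\Bigr)\le Cp^{-7}\phi_j^{2a-4}.
\]
Markov's inequality gives the bound on $v_J$. By Minkowski's inequality in $L^{2/p}$,
\[
\bigl(\E\|v_P\|_p^2\bigr)^{p/2}\le\sum_{j>|J|}(\E\zeta_j^2)^{p/2}
\le(1+o(1))\Bigl(1+\frac{\nu+1}{1+p(a-2)}\Bigr)=(1+o(1))\frac\nu{1+p\Lambda}.
\]
Finally, $\|v_P\|_p^2\le p^{-1}\E\|v_P\|_p^2$ with probability at least $1-p$, and $p^{-p/2}\to1$.
\end{proof}

\begin{lem}\label{greedy1}
Let $p$ have a positive limit. Then w.h.p.\ $\bar Av=y$ for some $v$ supported on $P$ with
\[
\|v\|_p^p\le(1+o(1))\Bigl(\frac n{c_p\Lambda}\Bigr)^{1-p/2}\|y\|_2^p .
\]
\end{lem}

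\begin{proof}
Let $\|y\|_2=1$ and $K=n/(2\Lambda)\asymp k$. Reserve $2n$ columns of $P$, and form $n$ disjoint groups of equal size $e^{(1-o(1))\Lambda}$ from the others. Start from $r_0=y$ and write $\tau_j=\|r_j\|_2$. At step $j$, take the column $a$ of $\bar A$ in group $j$ that maximizes $\langle a,r_{j-1}\rangle$, and set $r_j=r_{j-1}-\beta K^{-1/2}\tau_{j-1}a$. Then
\[
\tau_j^2=\tau_{j-1}^2(1-Y_j/K),\qquad Y_j=\frac{2\beta g}{\sqrt{2\Lambda}}-\beta^2\,\frac{g^2+\chi_{n-1}^2}n,
\]
where $g$ is the maximum of $e^{(1-o(1))\Lambda}$ independent standard Gaussians. So $Y_j$ is independent of the past, and $\E|Y_j-\beta(2-\beta)|=o(1)$.

By concavity, $\tau_j^p\le\tau_{j-1}^p(1-pY_j/(2K))$. This gives $\E\tau_j^p\le e^{-c'j/K}$ and, by telescoping,
\[
\frac{p\beta(2-\beta)}{2K}\sum_{j=1}^n\tau_{j-1}^p\le1+\frac p{2K}\sum_{j=1}^n\tau_{j-1}^p\,|Y_j-\beta(2-\beta)| .
\]
The last term has expectation $o(1)$. So w.h.p.\ the $p$th powers of the chosen coefficients sum to at most
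\[
(1+o(1))\frac{2K^{1-p/2}}{p\beta^{1-p}(2-\beta)}=(1+o(1))\kappa_pK^{1-p/2},
\]
which is the stated bound. Represent $r_n$ by the least-norm solution on the reserved columns. W.h.p.\ this adds at most $Cn^{1-p/2}\tau_n^p=o(K^{1-p/2})$, since $\E\tau_n^p\le e^{-2c'\Lambda}$.
\end{proof}

\subsection{Failure below the Thresholds}
Multiplying all weights by a constant changes neither the decoder nor the thresholds. In this subsection we normalize so that $\Theta=k$.

\begin{lem}\label{fail}
Let $w$ be any weight vector with $\Theta=k$, regular or not. Suppose that some $t\in[0,1]^N$ with $\sum t_i=O(k)$ has cost at most $k$ and value at least $(1+\xi)n$.
\begin{enumerate}
\item[(a)] Let $p\to0$. There are a constant $\xi'>0$ and disjoint deterministic sets $J\subseteq{\rm supp}\,t$ and $P\subseteq\{i\le N/2\}\setminus T$, with $|J|=O(k)$, that have the following property. If $y$ is independent of $A_{J\cup P}$, $\|y\|_2^2=O(nk)$ and $\|x\|_2^2=O(k)$, then w.h.p.\ $Av=y$ for some $v$ supported on $J\cup P$ with $f(x_J+v)\le(1-\xi')k$.
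\item[(b)] Whatever the limit of $p$, w.h.p.\ $x^w$ is not a minimizer.
\end{enumerate}
\end{lem}

\begin{proof}
Call $i$ \emph{low} if $L_i\le\epsilon L$ and \emph{high} otherwise. Put $j_0=\sum_{\rm low}t_i$ and $\nu_0=\sum_{\rm high}\lambda_it_i$. For a small fixed $\epsilon>0$, \eqref{size} gives $j_0+\nu_0\ge(1+\xi/2)n$. Let $r$ minimize $\theta_i/\lambda_i$ over the high indices. Then
\begin{equation}\label{high}
\theta_r\nu_0/\lambda_r\le\sum_{\rm high}\theta_it_i,\qquad \nu_0/\lambda_r=O(k).
\end{equation}
For $0<j\le j_0$, the set $J$ of the first $j$ indices in ${\rm supp}\,t$ is the cheapest way to place total mass $j$ on ${\rm supp}\,t$ with at most $1$ on each index. Hence
\begin{equation}\label{low}
\theta(J)\le(j/j_0)\sum_{\rm low}\theta_it_i .
\end{equation}

(a) Suppose first that $\nu_0\le\xi n/4$, so that $j_0\ge(1+\xi/4)n$. Take $j=\lceil(1+\xi/8)n\rceil$ and $P=\emptyset$. W.h.p.\ the least-norm solution on $J$ has $\|v\|_2^2=O(k)$. The claim follows from \eqref{holder} and \eqref{low}.

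Otherwise put $s=n/(j_0+\nu_0)\le(1+\xi/2)^{-1}$. Take $j=\lfloor sj_0\rfloor$ and $P=\{i\le r/2\}\setminus(T\cup J)$. Then $\nu=n-j=s\nu_0+O(1)\asymp n$ and $1+p\Lambda=(1+o(1))\lambda_r$. For the vector $v$ of Lemma \ref{greedy0}, inequality \eqref{holder} and the bound $\theta_r^{1-p/2}\le\theta_r+p$ give
\[
f(x_J+v)\le(1+o(1))\bigl(\theta(J)+pk+(\theta_r+p)s\nu_0/\lambda_r\bigr).
\]
By \eqref{high} and \eqref{low}, this is at most $(s+o(1))k$.

(b) For $x=x^w$ we have $f(x)=\|x\|_2^2=k$. If $p\to0$, apply (a) with $y=Ax_{T\setminus J}$. The vector $x_J+v$ has the same measurements as $x$ and a smaller objective.

If $p$ has a positive limit, then $j_0=o(n)$, so $\nu_0\ge(1+\xi/3)n$. Apply Lemma \ref{greedy1} with $P=\{i\le r/2\}\setminus T$ and $y=\bar Ax$. Here $c_p\Lambda=(1+o(1))\lambda_r$, and w.h.p.\ $\|y\|_2^2=(1+o(1))k$. By \eqref{high},
\[
f(v)\le(1+o(1))(\theta_rn/\lambda_r)^{1-p/2}k^{p/2}\le(1+o(1))(1+\xi/3)^{p/2-1}k<f(x).\qedhere
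\]
\end{proof}

Now let the weights be regular, so that after normalization all $\theta_i$ are bounded. For (i), take $n=\lfloor(1-\xi)\none\rfloor$ and let $t$ attain $\none$. Lemma \ref{fail}(b) shows that $x^w$ is not recovered. If $p\to0$, a balanced signal has $f(x)\ge(1-o(1))k$, and Lemma \ref{fail}(a) with $y=Ax_{T\setminus J}$ again gives a better competitor.

For (ii), if $\lambda\to\infty$ then $\none\ge\nall-k=(1-o(1))\nall$, and (i) applies. So let $\lambda$ be bounded, which forces $p\to0$. It suffices to prove failure for $n=k+d$, where $d=\lfloor(1-\xi)(\nall-k)\rfloor$. Let $t$ attain $\nall$, so that $t_T=0$. Condition on $A_T$, and let $G$ be the projection of $A_{T^c}$ onto the $d$-dimensional orthogonal complement of the range of $A_T$.

Apply Lemma \ref{fail}(a) to the Gaussian matrix $G$, with $x=0$ and $y=\sqrt k\,Ge_{i_0}$ for some $i_0\notin T\cup J\cup P$. The vector $h'=v-\sqrt k\,e_{i_0}$ is a function of $G$ and satisfies
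\[
Gh'=0,\qquad \|h'\|_2^2\ge k,\qquad f(h')\le(1-\xi'+o(1))k .
\]
So $Ah'=Ax'$, where $x'=A_T^\dagger Ah'$ is supported on $T$. The component of $A_{T^c}$ in the range of $A_T$ is independent of $G$. Given $A_T$ and $G$, each $x'_i$ with $i\in T$ is therefore a centred Gaussian with variance at least $k/\|A_T\|^2$. W.h.p.\ this variance is bounded below, because $n=O(k)$. By Markov's inequality, w.h.p.\ all but $o(k)$ of these entries exceed $p$ in modulus. Hence $f(x')\ge(1-o(1))k>f(h')$, and $x'$ is not recovered. \qed

\section{Proofs of Theorem \ref{entropy} and the Propositions}
\begin{proof}[Proof of Theorem \ref{entropy}]
For numbers $a_i\in[0,L]$, the correlation hypothesis gives ${\rm Var}\sum_{i\in T}a_i\le kL^2$. So w.h.p.\ $\sum_{i\in T}a_i=\sum q_ia_i+o(kL)$. We condition on a set $T$ for which the sum used below is typical in this sense. The results of Section 5 hold along every sequence of such sets.

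(i) We may take $n=\lfloor(1-\xi)(k+c_pH)\rfloor\asymp k\lambda$. By Jensen's inequality and \eqref{kraft},
\[
H-\sum q_iL_i=\sum q_i\log\frac{e^{-L_i}}{q_i}\le k\log(1+L).
\]
The indicator of $T$ thus has cost $\Theta$ and value at least $k+c_pH-o(k\lambda)\ge(1+\xi)n$. If $\Theta>0$, apply Lemma \ref{fail}(b). If $\Theta=0$, then $w_i=0$ for all $i\le\max T$. Moreover $\max T>n$, since otherwise the value would be at most $k+c_pk\log(n/k)\le n+o(n)$. The columns of weight zero are then dependent, and no minimizer is unique.

(ii) Scale the weights so that $\theta_i=(1+c_p\Lambda_i)/\lambda\in[\varepsilon,1]$. They are regular. Since $\Lambda_i$ is nondecreasing in $i$,
\[
ie^{-\Lambda_i}\le\sum_j\max\{q_j,k/N\}\le2k .
\]
Hence $L_i\le\Lambda_i+\log2$, and $\lambda_i\le(1+o(1))\lambda\theta_i$ uniformly. It follows that
\[
\none\le(1+o(1))\lambda\Theta\le(1+o(1))(k+c_pH+\varepsilon c_pkL).
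\]
For small $\varepsilon$, Theorem \ref{main}(i) completes the proof.
\end{proof}

\begin{proof}[Proof of Propositions \ref{small} and \ref{large}]
In both cases $\Theta=k(m+\theta(1-m))$, and regularity is immediate.

In Proposition \ref{small}, $\lambda_i=1+o(\lambda)$ on $\Tt$. Off $\Tt$ we have $\lambda_i\le\lambda$, with $\lambda_i=(1-o(1))\lambda$ for $i>N/2$. Up to $o(\lambda)$, the quantities $\none/k$ and $\nall/k-1$ are therefore equal to
\[
\max\{X+\lambda Y:\ 0\le X\le b,\ Y\ge0,\ \theta X+Y\le m+\theta\alpha\rho\},
\]
with $b=\rho$ and $b=(1-\alpha)\rho$ respectively. This maximum is
\[
\lambda(m+\theta\alpha\rho)+(1-\lambda\theta)_+\min\{b,\ \alpha\rho+m/\theta\},
\]
which rearranges to \eqref{f1} and \eqref{f2}.

In Proposition \ref{large}, the ratio $\lambda_i/\theta_i$ is at most $\widetilde\lambda/\theta$ on $\Tt$ and at most $\lambda$ elsewhere. Each bound is attained up to a factor $1-o(1)$ by at least $|\Tt|/2$ indices, and $|\Tt|/k\to\infty$. Hence $\none=(1+o(1))\Theta\max\{\lambda,\widetilde\lambda/\theta\}$. The main term is strictly decreasing for $\theta<\widetilde\lambda/\lambda$ and strictly increasing afterwards.
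\end{proof}

\end{document}
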